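# Categories and Weights in Conditional Smooth Fictitious Play

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine how many categories conditional smooth fictitious play needs to pass no-regret tests, and whether it needs weights. With $K$ categories and logit responses, the least regret that can be guaranteed against countably many replacing schemes has order $K^{-1/D}$, where $D$ is the dimension of the efficient payoff frontier. If activeness may depend on the current action, no number of categories is enough: in every reduced game without a dominant action, one explicit countable family of tests defeats unweighted play for all classification rules, bounded priors and payoff perturbations.

Key Words: classification rule, conditional smooth fictitious play, no-regret test.

## 1 Introduction

This note asks how much a player can achieve by classifying histories alone. In the conditional smooth fictitious play of Fudenberg and Levine (1999), the player sorts periods into categories and responds smoothly to the empirical distribution in each. Lehrer (2003) constructs a different strategy, which passes any given countable family of no-regret tests. Noguchi (2003) obtains the same guarantee from conditional smooth fictitious play by two devices. First, he keeps refining the classification, so that $N$ replacing schemes call for exponentially many categories and a countable family for infinitely many. Second, when the activeness of a test may depend on the player's current action, he multiplies the smooth best responses by history-dependent *weights*.

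Is either device needed? Examining his particular rules cannot settle this. A classification rule is an arbitrary function of the history. It may run any no-regret algorithm in the background, inspect the response that each category would give, and open new categories only when a test is in danger. We prove lower bounds that hold for all such rules, in every game with distinct payoff vectors and no dominant action.

1. For replacing schemes, the least regret that $K$ categories can guarantee has order $K^{-1/D}$. If rules and schemes ignore the current action, it equals a covering radius of the payoff polytope. When all actions are best responses to one completely mixed belief, passing $N$ schemes can take exactly as many categories as Noguchi's common refinement has.
2. For tests that are active on arithmetic progressions, finitely many categories leave the largest possible regret, however many there are.
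3. After adding one test whose activeness depends on the current action, infinitely many categories fail too. Hence the weights cannot be removed. In matching pennies with payoffs $0$ and $1$, the worst-case regret of unweighted play is $1$.

The first two results concern logit responses. The third holds for all payoff perturbations.

We know of no earlier lower bounds over all classification rules. Blum and Mansour (2007) give weighted algorithms for regret with time selection. Foster and Hart (2023, 2026) use the common refinement of several forecasters' bins to outperform all of them. Chen et al. (2026) and Collina et al. (2026) prove lower bounds on rates of convergence for given forecasters or groups. Here the player chooses the bins, and the regret does not vanish at all. Meron and Feder (2004) obtain regret of order $1/K$ for predictors with $K$ memory states, whereas our player has unlimited memory.

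Our upper bound adapts a known idea, namely rounding the output of a master algorithm and learning separately in each bin (Kuleshov and Ermon (2017), Foster and Hart (2023)). In the lower bounds the opponent controls the player's empirical distributions, as in work on mean-based learners (Deng et al. (2019)). He does so with a quadratic potential, in the manner of Blackwell (1956) and Neely (2010). The additional idea is to keep the counts in every category within a *bounded* distance of those of an i.i.d. sample. A zero-one law then shows that the category's long-run behavior is the same as under i.i.d. play, although the opponent's timing is informative to the tests.

Section 2 sets out the model, Section 3 contains the results, and Section 4 closes the note. The opponent's strategy is built in Appendix B.

## 2 The Model

### 2.1 The basic model

The player and the opponent have finite action sets $A$ and $Y$, and the player's payoff is $u(a,y)\in[0,1]$, extended bilinearly to mixed actions. Finite histories $h_T=(a_1,y_1,\dots,a_T,y_T)$ form the set $H$. Behavior strategies are $\sigma:H\to\Delta(A)$ and $\rho:H\to\Delta(Y)$. We write $\|\cdot\|$ for the maximum norm and $BR(\pi)$ for the set of pure best responses to $\pi\in\Delta(Y)$.

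We assume throughout that the game is *reduced*, meaning that the vectors $u(a,\cdot)\in\mathbb R^Y$ are distinct. We also assume that no action is *dominant*, that is, a best response to every $y$. A player with a dominant action passes all tests by always taking it. Our running example is *matching pennies*, where $A=Y=\{0,1\}$ and $u(a,y)=1$ if $a=y$ and $0$ otherwise.

### 2.2 No-regret test

A *test* $(g,I)$ consists of a *replacing scheme* $g:H\times A\to A$ and an *activeness function* $I:H\times A\to\{0,1\}$. On a path where $I=1$ infinitely often, its *regret* is

$$\limsup_{T\to\infty}\frac{\sum_{t\le T}I(h_{t-1},a_t)\,[u(g(h_{t-1},a_t),y_t)-u(a_t,y_t)]}{\sum_{t\le T}I(h_{t-1},a_t)}.$$

On other paths the regret is $0$. For a family $\mathcal F$ of tests, let $\operatorname{Reg}(\sigma,\mathcal F)$ be the least $r\ge0$ such that, against every $\rho$, every test in $\mathcal F$ almost surely has regret at most $r$. Thus $\sigma$ *universally passes* $\mathcal F$, in Noguchi's sense, exactly when $\operatorname{Reg}(\sigma,\mathcal F)=0$.

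A scheme mentioned without an activeness function is always active. A scheme is *periodic* if its value is a periodic function $g(t)$ of time alone. We identify an action with the corresponding constant scheme.

### 2.3 Conditional smooth fictitious play

A *classification rule* $\mathcal R$ partitions $H\times A$ into *categories*. Category $\gamma$ is *effective* at $t$ if $(h_{t-1},a_t)\in\gamma$. Let $d_t^\gamma\in\mathbb Z_+^Y$ count the opposing actions in its effective periods up to $t$, and let $n_t^\gamma$ be their number. Each category has a prior sample $\bar d^\gamma\in\mathbb R_+^Y$ whose total is a positive integer. As in Noguchi's Assumptions (A2) and (B3), these totals are bounded uniformly in $\gamma$.[1]

For $m\ge1$ let $v_m$ be a payoff perturbation: a bounded, smooth, strictly concave function on the interior of $\Delta(A)$ whose gradient diverges at the boundary. The *response* of $\gamma$ to a count vector $d$ is

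$$q^\gamma(d):=\arg\max_\lambda\ \Big\{u\Big(\lambda,\frac{\bar d^\gamma+d}{m}\Big)+v_m(\lambda)\Big\},\qquad m:=\sum_y(\bar d^\gamma+d)[y].$$

Responses are completely mixed. By continuity and the bound on priors,

$$\inf_\gamma\ \min_a\ q^\gamma(0)[a]>0. \tag{1}$$

Given $h_{t-1}$, let $\gamma(a)$ be the category containing $(h_{t-1},a)$. *Conditional categorical smooth fictitious play*, or *categorical play* for short, takes as $\sigma(h_{t-1})$ the unique $\lambda\in\Delta(A)$ with

$$\lambda=\sum_a\lambda[a]\,q^{\gamma(a)}\big(d_{t-1}^{\gamma(a)}\big). \tag{2}$$

We speak of *logit play* when $v_m$ is $m^{-1/2}$ times the entropy, so that $q^\gamma(d)[a]$ is proportional to $\exp\big(\sqrt m\,u(a,(\bar d^\gamma+d)/m)\big)$.

A rule, scheme or activeness function is *uncalibrated* if it ignores the current action. For an uncalibrated rule, (2) just returns the response of the current category.

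### 2.4 Covering radius

Define

$$r_K:=\min_{\lambda_1,\dots,\lambda_K\in\Delta(A)}\ \max_{\lambda\in\Delta(A)}\ \min_{i}\ \max_y\ [u(\lambda,y)-u(\lambda_i,y)].$$

This is the loss from rounding every mixed action to one of $K$ fixed ones. In matching pennies $r_K=1/(2K)$.

Let $F(\pi)$ be the convex hull of $\{u(a,\cdot):a\in BR(\pi)\}$. Let $D$ be the largest dimension of $F(\pi)$, and $M$ the largest size of $BR(\pi)$, over completely mixed $\pi$. If each such $\pi$ had a unique best response, that response would be locally constant, hence constant, hence dominant. So $M\ge2$ and $D\ge1$.

## 3 Limits of Categorical Play

### 3.1 Passing replacing schemes with finitely many categories

The upper bounds use the following form of the consistency theorem of Fudenberg and Levine (1999).

**Proposition 1** *For logit play on a rule with finitely many categories, and for every $\rho$, almost surely*

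$$\sum_{t\le T}u(a_t,y_t)\ \ge\ \sum_\gamma\max_{\lambda\in\Delta(A)}\sum_y d_T^\gamma[y]\,u(\lambda,y)-o(T).$$

Proof. See Appendix A. ■

**Theorem 1** *Consider logit play.*

*(1) For every $K$ and every countable family $\mathcal G$ of schemes, some rule with at most $K$ categories has $\operatorname{Reg}(\sigma,\mathcal G)\le r_K$. The rule is uncalibrated if the schemes are.*

*(2) There is a countable family $\mathcal G_0$ of uncalibrated schemes such that every uncalibrated rule with at most $K$ categories has $\operatorname{Reg}(\sigma,\mathcal G_0)\ge r_K$.*

Proof.

<u>Step 1</u>: List $\mathcal G$ as $g_1,g_2,\dots$. With $N$ experts, $T$ periods and payoffs in $[0,1]$, suitably tuned exponential weights lose at most $\sqrt{(T/2)\ln N}$ to the best expert on every sequence (Cesa-Bianchi and Lugosi (2006), Theorem 2.2). Divide time into epochs of lengths $1,4,9,\dots$. In the $n$th epoch run that algorithm on $g_1,\dots,g_n$, with payoffs $u(g_i(h_{t-1},a_t),y_t)$. Its weights at time $t$ depend only on $h_{t-1}$. Let $\mu(h_{t-1},a)\in\Delta(A)$ be the weighted average of the recommendations $g_i(h_{t-1},a)$. On every path and for every $i$,

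$$\sum_{t\le T}u(g_i(h_{t-1},a_t),y_t)\le\sum_{t\le T}u(\mu(h_{t-1},a_t),y_t)+o(T).$$

<u>Step 2</u>: Let $\lambda_1,\dots,\lambda_K$ attain $r_K$. Assign $(h,a)$ to the first $k$ such that $u(\mu(h,a),y)\le u(\lambda_k,y)+r_K$ for all $y$. Proposition 1, with $\lambda_k$ as the comparison in category $k$, proves (1).

<u>Step 3</u>: A *block scheme* is given by integers $\ell<L$ and a map $\psi:Y^\ell\to A$. Time is cut into blocks of length $L$. In the first $\ell$ periods of a block the scheme recommends some fixed action. If the opponent plays the word $s$ there, it recommends $\psi(s)$ for the rest of the block. Let $\mathcal G_0$ consist of all block schemes.

Fix $\varepsilon\in(0,1)$. Choose $\ell$ and mixed actions $\mu_s$, $s\in Y^\ell$, that are $\varepsilon$-dense in $\Delta(A)$ in the $1$-norm. Take $L\ge\ell/\varepsilon$ and give $\psi$ the weight $\prod_s\mu_s[\psi(s)]$. The weighted average recommendation after $s$ is then $\mu_s$.

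<u>Step 4</u>: Take an uncalibrated rule with at most $K$ categories. By the definition of $r_K$, at the start of each block there is a word $s$ with

$$\max_y\,[u(\mu_s,y)-u(q,y)]\ge r_K-\varepsilon$$

for the current response $q$ of every category. The opponent plays $s$. In each remaining period of the block he maximizes $u(\mu_s,y)-u(\sigma(h_{t-1}),y)$.

One observation changes a logit response by $O(m^{-1/2})$, and categories that are effective finitely often eventually stop changing. So the largest change of a response within a block tends to $0$. By the strong law for martingales, the weighted average of the schemes' gains per period has lower limit at least $r_K-3\varepsilon$. Hence one of these finitely many schemes has regret at least $r_K-3\varepsilon$. ■

Step 4 fails for general rules, because (2) can combine $K$ responses into as many as $K^{\#A}$ mixed actions. We deal with general rules by an opponent who holds the player at a single action.

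Let $\pi$ be completely mixed with a unique best response $a_0$, and put

$$\delta:=\min_{a\ne a_0}[u(a_0,\pi)-u(a,\pi)]>0.$$

Call $t$ a *deviation* if $a_t\ne a_0$. The *deviation test* recommends $a_0$ and is active exactly at deviations.

A *plan* $P=(x_t)_{t\ge1}$ is a sequence in $\mathbb R^Y$ with some period $L$. Define

$$C_\pi:=\{c\in\mathbb R^Y:c\cdot\pi=0\},\qquad \Gamma(x,c):=\max_y\,(x[y]-c[y]),$$

$$W_\pi(P,k):=\inf_{c_1,\dots,c_k\in C_\pi}\ \frac1L\sum_{t=1}^L\min_i\Gamma(x_t,c_i).$$

Observe that $\Gamma(x,c)\ge x\cdot\pi$ for $c\in C_\pi$.

**Proposition 2** *Fix plans $P_k=(x_t^k)_t$ and numbers $\varepsilon_k>0$ for $k\ge1$. Against any categorical play there is an opposing strategy under which, almost surely, one of the following holds.*

*(i) There are infinitely many deviations, and the deviation test has regret at least $\delta$.*

*(ii) There are finitely many deviations, the number $k$ of categories that are ever effective is finite, and*

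$$\liminf_{T\to\infty}\frac1T\sum_{t\le T}x_t^k[y_t]\ \ge\ W_\pi(P_k,k)-\varepsilon_k.$$

*For logit play with finitely many categories, (ii) holds almost surely.*

Proof. See Appendix B. ■

**Theorem 2** *Consider logit play on arbitrary rules.*

*(1) Let $\mathcal G_1$ be the family of periodic schemes. There are $c_*,c^*>0$, depending only on the game, such that $r_K\le c^*K^{-1/D}$ and every rule with at most $K$ categories has*

$$\operatorname{Reg}(\sigma,\mathcal G_1)\ge c_*K^{-1/D}.$$

*(2) For each $N$ there are $N$ periodic schemes that no rule with fewer than $M^N$ categories universally passes. Any $N$ schemes are universally passed with at most $(\#A)^N$ categories.*

Proof.

<u>Step 1</u>: Let $\pi^*$ be completely mixed. Take finitely many schemes $g_i$ of period $L>K$ with values in $BR(\pi^*)$, and a probability vector $(w_i)$. Suppose that the $L$ vectors $\sum_iw_iu(g_i(t),\cdot)$, $1\le t\le L$, are pairwise at distance at least $s>0$. We claim that every rule with at most $K$ categories satisfies

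$$\operatorname{Reg}(\sigma,\{g_i\})\ge(1-K/L)\,s\,\min_y\pi^*[y]. \tag{3}$$

Choose $a_0$ so that $u(a_0,\cdot)$ is a vertex of $F(\pi^*)$. Perturb $\pi^*$ in a direction exposing this vertex, and normalize. This gives completely mixed $\pi$, arbitrarily close to $\pi^*$, with $BR(\pi)=\{a_0\}$. Put $\tau:=\|\pi-\pi^*\|_1$ and $\omega:=\min_y\pi[y]$, and let $P$ be the plan

$$x_t:=\sum_iw_iu(g_i(t),\cdot)-u(a_0,\cdot).$$

Since $x_t\cdot\pi^*=0$, we have $\Gamma(x_t,c)\ge x_t\cdot\pi\ge-\tau$ for $c\in C_\pi$.

Suppose $\Gamma(x_t,c)\le r$. Then $(c[y]+r-x_t[y])_y$ is nonnegative with $\pi$-mean at most $r+\tau$, so its coordinates lie in $[0,(r+\tau)/\omega]$. If this holds for two different $t\le L$, then $s\le(r+\tau)/\omega$. Each $c\in C_\pi$ therefore has $\Gamma(x_t,c)<\omega s-\tau$ for at most one $t\le L$, and

$$W_\pi(P,k)\ge(1-K/L)\,\omega s-\tau\qquad\text{for }k\le K.$$

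Apply Proposition 2 with $P_k=P$ and $\varepsilon_k=\varepsilon$ for all $k$. Eventually $a_t=a_0$, and then $x_t[y_t]$ is the weighted average of the schemes' gains. So some scheme has regret at least $(1-K/L)\omega s-\tau-\varepsilon$. Letting $\pi\to\pi^*$ and $\varepsilon\to0$ proves (3).

<u>Step 2</u>: Take $\pi^*$ with $\dim F(\pi^*)=D$. There are mixed actions $\mu_1,\dots,\mu_{2K}$ on $BR(\pi^*)$ whose payoff vectors are pairwise at least $c'K^{-1/D}$ apart, with $c'>0$ independent of $K$. Give each scheme $g$ of period $2K$ with values in $BR(\pi^*)$ the weight $\prod_{t\le2K}\mu_t[g(t)]$. Then (3) yields the lower bound in (1).

Every point of the polytope $\{u(\lambda,\cdot):\lambda\in\Delta(A)\}$ lies coordinatewise below a maximal point. Every maximal point of a polytope maximizes some strictly positive linear functional on it (Arrow et al. (1953)). The maximal points thus lie in finitely many polytopes $F(\pi)$ of dimension at most $D$. Their union is covered by $K$ balls of radius $O(K^{-1/D})$ centered in it, which gives the bound on $r_K$.

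<u>Step 3</u>: Take $\pi^*$ with $\#BR(\pi^*)=M$. Let $(g_1(t),\dots,g_N(t))$ run cyclically through $BR(\pi^*)^N$, so that $L=M^N$. Because the game is reduced, the weights for which two different profiles give the same vector lie in a proper linear subspace. Choose $w$ outside these finitely many subspaces. Then (3) gives positive regret whenever $K<M^N$.

Finally, the common refinement used by Noguchi (2003) classifies $(h,a)$ by $(g_1(h,a),\dots,g_N(h,a))$. It passes the $N$ schemes by Proposition 1. ■

**Remark 1** Theorem 2(1) needs the game to be reduced. Duplicate both actions of matching pennies. Under logit play the choice between copies is a fair coin, which the rule observes through the current action. There is a set of $O(n)$ integers in $[0,n^2]$ whose pairwise sums include $0,1,\dots,2n^2$: take the multiples of $n$ and the integers within $n$ of an endpoint. Use these integers, divided by $n^2$, as the $\lambda_k$ in Step 2 of Theorem 1. For uncalibrated schemes, approximate $\mu(h)$ by the midpoint of two of them and let the coin select the category. The regret is then $O(K^{-2})$, although $D=1$.

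### 3.2 Passing no-regret tests without weights

Fix $\pi$, $a_0$ and $\delta$ as before Proposition 2; every generic completely mixed $\pi$ will do. Since $a_0$ is not dominant, there is an action $b$ with

$$\alpha:=\max_y\,[u(b,y)-u(a_0,y)]>0.$$

Let $B_j$ be the set of odd multiples of $2^{j-1}$, so that $B_1,B_2,\dots$ partition time and $B_j$ has density $2^{-j}$. Let $\mathcal F_1$ consist of the tests that recommend $b$ and are active exactly on one set $B_j$. Let $\mathcal F_2$ be $\mathcal F_1$ together with the deviation test.

By Noguchi (2003), categorical play on a suitable rule universally passes $\mathcal F_1$ (his Corollary 1), and weighted play universally passes $\mathcal F_2$ (his Theorem 2). Our main result shows that both of his devices are necessary.

**Theorem 3**

*(1) Logit play on any rule with finitely many categories has $\operatorname{Reg}(\sigma,\mathcal F_1)=\alpha$.*

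*(2) Categorical play with any rule, any bounded priors and any payoff perturbations has*

$$\operatorname{Reg}(\sigma,\mathcal F_2)\ge\min\{\alpha,\delta\}.$$

Proof. Fix $\theta\in(0,\alpha)$. Put $\beta:=\alpha-\theta$, $\omega:=\min_y\pi[y]$ and

$$x[y]:=u(b,y)-u(a_0,y)-\theta.$$

The coordinates of $x$ are at least $-2$, and the largest is $\beta<1$.

<u>Step 1</u>: Let $c\in C_\pi$. We always have $\Gamma(x,c)\ge x\cdot\pi\ge-2$. If $\|c\|\le\beta/2$, then $\Gamma(x,c)\ge\beta/2$. Since $c\cdot\pi=0$, some coordinate of $c$ is at most $-\omega\|c\|$. So if $\|c\|\ge3/\omega$, then $\Gamma(x,c)\ge1$. Consequently, for each $c\in C_\pi$,

$$\Gamma(x,2^{-j}c)\ge\beta/2$$

for all integers $j$ with at most $j_0:=1+\log_2\big(6/(\beta\omega)\big)$ exceptions.

<u>Step 2</u>: Given $k$ and an integer $J_k$, define a plan $P_k$ of period $2^{J_k}$. Let $x_t^k=2^jx$ if $t\in B_j$ with $j\le J_k$, and $x^k_t=0$ otherwise. We have $\Gamma(0,c)\ge0$ on $C_\pi$, and $2^{-j}\Gamma(2^jx,c)=\Gamma(x,2^{-j}c)$. By Step 1,

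$$W_\pi(P_k,k)\ \ge\ \inf_{c_1,\dots,c_k}\sum_{j\le J_k}\min_i\Gamma(x,2^{-j}c_i)\ \ge\ (J_k-kj_0)\frac\beta2-2kj_0.$$

Choose $J_k$ so that the last expression is at least $2$.

<u>Step 3</u>: Apply Proposition 2 with these plans and $\varepsilon_k=1$. In case (ii), for all large $T$,

$$\sum_{j\le J_k}2^j\sum_{t\in B_j,\ t\le T}[u(b,y_t)-u(a_0,y_t)-\theta]>0.$$

For some $j$ the inner sum is positive for infinitely many $T$. As $a_t=a_0$ eventually, the test active on that $B_j$ has regret at least $\theta$. In case (i), the deviation test has regret at least $\delta$. Letting $\theta\to\alpha$ proves (2).

Under the hypothesis of (1) only case (ii) occurs, so the regret is at least $\alpha$. This proves (1) when $\alpha$ is the largest gain that $b$ can have over any action, and the lower bound $\operatorname{Reg}(\sigma,\mathcal F_1)\ge\alpha$ in general; equality in (1) is asserted only under that choice.[2] ■

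**Corollary 1** *In matching pennies, take $a_0=0$ and $b=1$. Every categorical play has $\operatorname{Reg}(\sigma,\mathcal F_2)=1$.*

Proof. Here $\alpha=1$, and $\delta=2\pi[0]-1$ can be taken arbitrarily close to $1$ without changing $\mathcal F_2$. ■

**Remark 2** The proof of Theorem 3(2) uses no optimality property of the responses. It applies whenever each $q^\gamma$ is a completely mixed function of the category's counts, (1) holds, and the responses are combined by (2). In particular, the perturbation may be fixed, or may differ from one category to another.

## 4 Conclusion

For replacing schemes, categories buy accuracy at a rate set by the geometry of the game: regret $\varepsilon$ under logit play takes on the order of $\varepsilon^{-D}$ categories, however large the countable family is. For uncalibrated activeness functions, infinitely many categories are needed even to bring the regret below a fixed positive level. For activeness functions that depend on the current action, classification with bounded priors is insufficient, and a modification such as Noguchi's weights is unavoidable. We have found the exact value for $K$ categories only for uncalibrated rules. For general rules we have determined its order.

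## Appendix A

**Proof of Proposition 1.** This is the usual analysis of exponential weights. For $U\in\mathbb R^A$ let

$$\Phi_m(U):=\sqrt m\,\ln\sum_ae^{U[a]/\sqrt m}=\max_\lambda\{\lambda\cdot U+\sqrt m\operatorname{Ent}(\lambda)\}.$$

Let $U$ be the cumulative payoff vector of a category, prior included, let $m$ be its augmented sample size, and let $q$ be its response. Hoeffding's lemma and the second formula give

$$\Phi_{m+1}(U+u(\cdot,y))\le\Phi_m(U)+u(q,y)+\frac1{8\sqrt m}+(\sqrt{m+1}-\sqrt m)\ln\#A.$$

Let $q_t$ be the response, given $h_{t-1}$, of the category effective at $t$. Sum over periods and use $\Phi_m(U)\ge\max_aU[a]$. The sum over $\gamma$ in Proposition 1 is then at most $\sum_{t\le T}u(q_t,y_t)+O(\sqrt T)$. By (2), $u(q_t,y_t)-u(a_t,y_t)$ is a bounded martingale difference, so its sum is $o(T)$ almost surely. ■

## Appendix B

We use two standard facts about a filtration $(\mathcal H_t)$; see Hall and Heyde (1980), Chapter 2.

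(F1) If $Z_t\in[0,1]$ is adapted, then almost surely $\sum Z_t<\infty$ if and only if $\sum E[Z_t\mid\mathcal H_{t-1}]<\infty$.

(F2) If $Z_t$ are square-integrable martingale differences, then $T^{-1}\sum_{t\le T}Z_t\to0$ almost surely on the event $\sum t^{-2}E[Z_t^2\mid\mathcal H_{t-1}]<\infty$.

Let $\Xi$ be the set of vectors in $\mathbb Z^Y$ with sum zero, and let $e_y$ be the unit vectors. Let $S_m$ be the count vector of the first $m$ terms of an i.i.d. sequence with law $\pi$. Put $\phi^\gamma(d):=1-q^\gamma(d)[a_0]$, and set $\phi^\gamma(d):=0$ if $d$ has a negative coordinate.

**Lemma B1** *For each category $\gamma$, either almost surely $\sum_m\phi^\gamma(S_m+\xi)<\infty$ for all $\xi\in\Xi$, or almost surely this sum is infinite for all $\xi\in\Xi$.*

Proof. For $d\in\mathbb Z_+^Y$ let $p(d)$ be the probability that $\sum_m\phi^\gamma(d+S_m)<\infty$. This event is invariant under finite permutations of the i.i.d. sequence, so $p(0)\in\{0,1\}$ by the zero-one law of Hewitt and Savage (1955). Now $p(0)=E[p(S_m)]$, and $S_m$ takes every value in $\mathbb Z_+^Y$ of total $m$ with positive probability. Hence $p(d)=p(0)$ for all $d$. Given $\xi$, apply the Markov property at the first time when $S_m+\xi\ge0$, which is almost surely finite. Finally, $\Xi$ is countable. ■

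Call $\gamma$ *quiet* in the first case. Under logit play every category is quiet, because $S_m/m\to\pi$ implies $\phi^\gamma(S_m)\le\#A\cdot e^{-\delta\sqrt m/2}$ for large $m$.

**Lemma B2** *Fix $C_0>0$. Suppose each step of a sequence in $\Xi$ either leaves $\xi$ unchanged or replaces it by $\xi+e_y-e_{y'}$ with $\xi[y]-\xi[y']\le C_0$. Then the sequence is bounded.*

Proof. Write $\xi(Z):=\sum_{y\in Z}\xi[y]$ and $f(j):=Cj(\#Y-j)$. Choose $C\ge1+C_0/2$ so large that initially $\xi(Z)\le f(\#Z)$ for all $Z\subset Y$. Consider a first step that violates one of these inequalities, say for $Z$ of size $j$. Then $y\in Z$ and $y'\notin Z$, and before the step $\xi(Z)>f(j)-1$. Therefore

$$\xi[y]-\xi[y']=2\xi(Z)-\xi(Z\setminus\{y\})-\xi(Z\cup\{y'\})>2f(j)-2-f(j-1)-f(j+1)=2C-2\ge C_0,$$

a contradiction. So the coordinates stay bounded above. Since they sum to zero, they are bounded. ■

**Proof of Proposition 2.**

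<u>Step 1</u>: We define the opponent's strategy. In every period he privately draws $\hat y_t$ from $\pi$, independently of the past and of $a_t$.[3] Let $\mathcal H_t$ be generated by $h_t$ and $\hat y_1,\dots,\hat y_t$.

Let $S_m^\gamma$ count the draws $\hat y_t$ in the first $m$ periods in which $\gamma$ is effective. If there are only finitely many such periods, continue with independent draws. Whether $\gamma$ is effective at $t$ is decided independently of $\hat y_t$, so $(S^\gamma_m)_m$ has the same law as $(S_m)_m$. The *discrepancy* of $\gamma$ is

$$\xi_t^\gamma:=d_t^\gamma-S^\gamma_{n_t^\gamma}\in\Xi.$$

Number the categories, writing $i(\gamma)$ for the number of $\gamma$. For quiet $\gamma$ and each integer $r\ge1$, Lemma B1 lets us choose a constant $m(\gamma,r)$ such that the almost surely finite variable

$$U_{\gamma,r}:=\sum_{m\ge m(\gamma,r)}\ \max_{\xi\in\Xi,\ \|\xi\|\le r}\phi^\gamma(S_m^\gamma+\xi)$$

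exceeds $2^{-i(\gamma)-r}$ with probability at most $2^{-i(\gamma)-r}$. By the Borel–Cantelli lemma,

$$\sum_{\gamma\text{ quiet}}\ \sum_{r\ge1}r\,U_{\gamma,r}<\infty\quad\text{almost surely.} \tag{4}$$

Let $\gamma_t$ be the category containing $(h_{t-1},a_0)$. Put

$$\phi_t:=\phi^{\gamma_t}(d^{\gamma_t}_{t-1}),\qquad p_t:=1-\sigma(h_{t-1})[a_0].$$

Call period $t$ *open* if $\gamma_t$ is quiet, $p_t\le1/2$, and some integer $r\ge1$ satisfies

$$\|\xi^{\gamma_t}_{t-1}\|\le r,\qquad p_t\le r\phi_t,\qquad n_{t-1}^{\gamma_t}\ge m(\gamma_t,r).$$

This event belongs to $\mathcal H_{t-1}$. Let $L_k$ be the period of $P_k$ and put $\eta_k:=\varepsilon_k/(2L_k+1)$.

If $t$ is not open, the opponent plays $y_t=\hat y_t$, and no discrepancy changes. If $t$ is open, let $k$ be the number of categories that have been effective before $t$ (take $k=1$ at $t=1$). He then plays the first maximizer of

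$$x_t^k[y]-\eta_k\,\xi_{t-1}^{\gamma_t}[y]. \tag{5}$$

All statements below hold outside a null set.

<u>Step 2</u>: Only finitely many open periods are deviations. Indeed, if $a_t=a_0$ then $\gamma_t$ is effective, so different such periods have different pairs $(\gamma_t,n^{\gamma_t}_{t-1})$. By (4) and the definition of an open period,

$$\sum_{t\text{ open},\ a_t=a_0}p_t<\infty.$$

By (F1), $\sum_{t\text{ open}}(1-p_t)p_t<\infty$. Since $p_t\le1/2$ in open periods, $\sum_{t\text{ open}}p_t<\infty$. Another use of (F1) gives the claim.

<u>Step 3</u>: If only finitely many categories are ever effective, all discrepancies are bounded. In that case $k$ is eventually constant. By Step 2, from some time on $\xi^\gamma$ changes only in open periods with $\gamma_t=\gamma$, and it changes by $e_{y_t}-e_{\hat y_t}$. By (5),

$$\xi_{t-1}^\gamma[y_t]-\xi_{t-1}^\gamma[\hat y_t]\le\frac2{\eta_k}\max_s\|x_s^k\|.$$

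Lemma B2 applies.

<u>Step 4</u>: Suppose there are infinitely many deviations. By Step 2, $y_t=\hat y_t$ at all but finitely many of them. For each action $a$ played infinitely often, the empirical distribution of $\hat y_t$ over the periods with $a_t=a$ tends to $\pi$. So the deviation test has regret at least $\delta$, and (i) holds.

<u>Step 5</u>: The $a_0$-coordinate of (2) reads

$$(1-p_t)\phi_t=\sum_{a\ne a_0}\sigma(h_{t-1})[a]\ q^{\gamma(a)}\big(d_{t-1}^{\gamma(a)}\big)[a_0].$$

Let $\underline q$ be the infimum of $q^\gamma(d_t^\gamma)[a_0]$ over all $\gamma$ and all $t\ge0$. Then

$$\underline q\,p_t\le(1-p_t)\phi_t\le p_t. \tag{6}$$

Suppose there are finitely many deviations. By (F1), $\sum p_t<\infty$. By (6) and (F1), $\sum_{t:\,a_t=a_0}\phi_t<\infty$, and hence $\sum_t\phi_t<\infty$. This has three consequences.

First, only finitely many categories are ever effective. For by (1), $\phi_t$ is bounded away from zero whenever $\gamma_t$ has not been effective before.

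Second, every category that is effective infinitely often is quiet. Otherwise its late effective periods would not be open, so its discrepancy would eventually be constant. Lemma B1 would then give $\sum\phi_t=\infty$.

Third, $\underline q>0$. The responses of categories that are effective infinitely often converge to $a_0$. The other effective categories have finitely many responses, all completely mixed. The remaining categories are covered by (1).

Now $p_t\to0$ and $p_t\le\phi_t/\underline q$. Moreover $n_{t-1}^{\gamma_t}\to\infty$, and the discrepancies are bounded by Step 3. Thus all late periods are open.

<u>Step 6</u>: Continue to suppose that there are finitely many deviations. Let $k$ be the number of categories ever effective, and drop the index $k$ from $x^k_t$, $\eta_k$ and $L_k$. Associate with each category the vector

$$c^\gamma[y]:=\eta\,(\xi^\gamma[y]-\xi^\gamma\cdot\pi),$$

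which lies in $C_\pi$. Let $c_t$ be this vector for $\gamma_t$ at the start of period $t$, computed with the value of $\eta$ then in force. For late $t$, (5) gives $x_t[y_t]-c_t[y_t]=\Gamma(x_t,c_t)$.

Each $c^\gamma$ moves by at most $2\eta$ per period. In each late cycle of $L$ periods, compare $c_t$ with the $k$ vectors $c^\gamma$ at the start of the cycle. This gives

$$\liminf_{T\to\infty}\frac1T\sum_{t\le T}\big(x_t[y_t]-c_t[y_t]\big)\ge W_\pi(P_k,k)-2\eta L. \tag{7}$$

Put $\Psi_t:=\frac\eta2\sum_\gamma\|\xi_t^\gamma\|_2^2\ge0$. For late $t$,

$$\Psi_t-\Psi_{t-1}\le c_t[y_t]-c_t[\hat y_t]+\eta.$$

The variables $c_t[\hat y_t]$ are martingale differences because $c_t\in C_\pi$, and $c_t$ is bounded along the path. By (F2) their averages tend to $0$. Summing the last inequality gives $\liminf T^{-1}\sum_{t\le T}c_t[y_t]\ge-\eta$. Together with (7) and the choice of $\eta$, this proves (ii).

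<u>Step 7</u>: Finally, consider logit play with finitely many categories. All categories are quiet, and all discrepancies are bounded by Step 3. By Lemma B1, for each $\gamma$ the values of $\phi^\gamma$ at its successive count vectors have a finite sum. Hence $\underline q>0$ and $\sum_{t:\,a_t=a_0}\phi_t<\infty$. By (F1) and (6), $\sum p_t<\infty$. So there are finitely many deviations, and (ii) holds. ■

## Footnotes

1. Without some restriction on priors the question is empty. In matching pennies, every completely mixed strategy is logit play on the rule that gives each history its own category, with suitably chosen priors.

2. The equality in Theorem 3(1), and the phrase "largest possible regret" in the Introduction, refer to the choice of $a_0$ and $b$ for which $\alpha=\max_{a,y}[u(b,y)-u(a,y)]$. This holds in every two-action game. In a game that admits no such choice, the statement proved is $\operatorname{Reg}(\sigma,\mathcal F_1)\ge\alpha$, a bound independent of the number of categories.

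3. Private randomization is harmless. Taking $\rho(h_{t-1})$ to be the conditional law of $y_t$ given $h_{t-1}$ defines a behavior strategy that induces the same distribution of plays against $\sigma$.
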